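\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\corr}{corr}

\title{Community Detection on Overlapping Hypergraphs:\\
Exact Threshold, Pair Operator and Collision Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
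Hyperedges in real systems often share pairs of nodes. The sharp detectability thresholds known for sparse hypergraphs concern locally tree-like models, where they almost never do. Ruggeri, Lonardi and De Bacco argued from an entropy calculation that overlap should make communities easier to detect. Here we determine the threshold in the presence of overlap. In our model, each edge of a stochastic block model of mean degree $c$ grows into a hyperedge by an arbitrary known rule that ignores the labels. We assume no symmetry, no bound on sizes and no tree-like structure. The threshold is $\rho\lambda^2=1$, where $\lambda$ is the usual community eigenvalue and $\rho$ is the norm of an explicit operator on pairs of nodes. Above it, a polynomial-time algorithm detects any fixed number of communities. At and below it, two equal communities cannot be detected by any method. Strictly below it, polynomial tests of sublinear degree fail for any number of communities. We deduce that, for a given distribution of bounded sizes, uniformly random growth is the hardest rule, and every rule with non-vanishing overlap is strictly easier. If $\cH_2$ is the collision entropy of an edge given its hyperedge, then asymptotically $c\,e^{-\cH_2}\le\rho\le c\,e^{-\cH_2/2}$, and both bounds are attained. Overlap can therefore cancel half of the entropy penalty, and no more.
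\end{abstract}

\section{Introduction}

The communities of a network can be real and still be too faint for any method to find. For sparse graphs, the point at which this happens is well understood. Decelle \emph{et al.}~\cite{decelle} predicted that in the stochastic block model (SBM) detection becomes efficient at the Kesten--Stigum bound $c\lambda^2=1$, where $c$ is the mean degree and $\lambda$ measures the contrast between communities. Efficient algorithms are now known above this bound~\cite{massoulie,mns2,abbesandon}, and for two equal communities nothing works below it~\cite{mns1}.

When interactions involve groups, the natural description is a hypergraph~\cite{battiston}. For hyperedges of a single size, the analogous bound was predicted by Angelini \emph{et al.}~\cite{angelini} and attained in~\cite{palzhu,stephanzhu}. Its tightness is studied in~\cite{gupoly,gupandey,gu}. For mixed sizes, thresholds were predicted in~\cite{chodrow,li}, and Fernandez, Stephan and Zhu~\cite{fsz} recently attained a Kesten--Stigum bound with a weighted non-backtracking operator.

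All these models are locally tree-like. In particular, a typical hyperedge shares at most one node with any other. Data look different: the same pairs and small teams recur in many hyperedges~\cite{lee,landry}.

Our starting point is the work of Ruggeri, Lonardi and De Bacco~\cite{rld}. They study a model in which the probability of a hyperedge is a sum of pairwise affinities, and derive a threshold by the cavity method. They then express it through the conditional entropy of a pair of nodes given its hyperedge, and conclude that overlap on pairs should favor detection. Their derivation assumes a tree-like hypergraph, however, and at bounded sizes their model has almost no overlap. This leaves three questions. Where is the threshold when hyperedges do overlap? Does overlap help? How much of the answer is determined by entropy?

In this work, we answer these questions for every rule, blind to the labels, by which pairs can grow into hyperedges. The threshold is $\rho\lambda^2=1$, where $\rho$ is the norm of a matrix indexed by pairs of nodes (Theorems~\ref{th:main} and~\ref{th:test}). The calculation on a tree sees only a small block of this matrix, and can be wrong by an arbitrarily large factor. We prove that overlap strictly improves on the model of~\cite{rld} (Theorem~\ref{th:overlap}), and we find the best possible bounds on $\rho$ in terms of entropy (Theorem~\ref{th:entropy}). We also obtain the exact two-community threshold of that model for every maximum hyperedge size. For mixed sizes it differs from the cavity formula (Corollary~\ref{cor:hysbm}). To our knowledge, no exact threshold was known for a general class of overlapping hypergraphs. The nearest earlier model is the coarsened SBM of Ghoroghchian \emph{et al.}~\cite{coarse}, who give recovery conditions when edges are aggregated over prescribed sets of nodes.

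Several of our tools are adapted from earlier work. The estimator descends from the self-avoiding walks of~\cite{massoulie,mns2,hs}, and we evaluate it by color coding~\cite{ayz}, as Hopkins and Steurer do~\cite{hs}. Operators of the same form as ours, and the suppression of crossing pairings, are central to the theory of correlated random matrices~\cite{bbvh,bcsvh}. The lower bounds use the conditional second moment~\cite{bmnn}, a covering argument from mean-field theory~\cite{basak} and the low-degree method~\cite{kwb}. What lets us apply these tools to an arbitrary rule is a resampling step: grow a pair into a hyperedge, then guess the pair back. This step preserves the uniform distribution on pairs, and that property replaces the tree assumption throughout.

\section{The hypergraph stochastic block model with a growth rule}
\label{sec:model}

Let $V=\{1,\dots,N\}$. The nodes receive independent labels $t_i\in[K]$ with positive probabilities $n_1,\dots,n_K$. We fix a symmetric affinity matrix $c_{ab}\ge0$ and, as usual, assume that all communities have the same expected degree:
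\begin{equation}
\sum_b c_{ab}n_b=c>0\qquad\text{for all }a .
\label{eq:degree}
\end{equation}
The contrast $\gamma(a,b)=c_{ab}/c-1$ then has a spectral decomposition
\[
\gamma(a,b)=\sum_{h=1}^{K-1}\lambda_h\varphi_h(a)\varphi_h(b),\qquad |\lambda_h|\le1,
\]
with functions $\varphi_h$ that are centered and orthonormal under $n$. Let $\lambda=\lambda_1$ have the largest modulus, and set $x_i=\varphi_1(t_i)$. For two equal communities, $x_i=\pm1$ and $\lambda=(c_{\rm in}-c_{\rm out})/2c$.

Hyperedges are generated in two steps. First, each pair $\{i,j\}$ produces an independent Poisson number of \emph{seeds}, with mean $c_{t_it_j}/N$. Second, each seed independently grows into a hyperedge $e$, taken from a finite set $\Omega$, with probability $Q(e\,|\,ij)$. We call $Q$ the \emph{growth rule}. It does not depend on the labels, and it satisfies
\begin{equation}
Q(e\,|\,ij)=Q(e\,|\,ji)\ge0,\qquad Q(e\,|\,ii)=0,\qquad \sum_{e}Q(e\,|\,ij)\le1 .
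\label{eq:rule}
\end{equation}
With the remaining probability the seed is lost. The rule is \emph{lossless} if the last sum equals one for all $i\ne j$. We observe the number $A_e$ of copies of each hyperedge, but not the seeds. Given the labels, these counts are independent, with
\begin{equation}
A_e\,|\,t\sim\mathrm{Pois}\Big(\frac1N\sum_{i<j}c_{t_it_j}\,Q(e\,|\,ij)\Big).
\label{eq:model}
\end{equation}

The parameters and the rule are known to the observer. Both $\Omega$ and $Q$ may vary arbitrarily with $N$. For instance, two people who meet may bring their households, their collaborators or their geographical neighbors. Except in Theorem~\ref{th:overlap} and the examples, the elements of $\Omega$ need not even be sets of nodes, so~\eqref{eq:model} covers an SBM observed through any memoryless channel on its edges.

The model HySBM of~\cite{rld} corresponds to \emph{uniform growth}, where a seed draws a size $d$ and recruits $d-2$ further nodes uniformly at random. This reading of its normalization is given in~\cite[Appendix~A]{rld}.

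An estimator is a possibly randomized bipartition $\hat\sigma(A)\in\{\pm1\}^N$, as in~\cite{abbesandon}. We measure its quality by
\[
\corr(\hat\sigma)=\max_a\frac1N\Big|\sum_i\hat\sigma_i\big(\one\{t_i=a\}-n_a\big)\Big| .
\]
For two equal communities, this is the fraction of correctly classified nodes, up to a global flip, minus $1/2$. The communities are \emph{detectable} if for every $\varepsilon>0$ there are $\delta>0$ and an estimator such that $\liminf_N\Prob(\corr(\hat\sigma)\ge\delta)\ge1-\varepsilon$. They are \emph{undetectable} if $\corr(\hat\sigma)\to0$ in probability for every estimator.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The expectation given the labels is $\E_t$. Positive constants $C,\delta$ are independent of $N$ and may change from line to line. ``With high probability'' (w.h.p.) means with probability $1-o(1)$.

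\section{Inference}

\subsection{Induced operator on pairs of nodes}

Let $q_e=\sum_{i<j}Q(e\,|\,ij)$, discard every $e$ with $q_e=0$, and define
\[
w_e=\frac{c\,q_e}{N},\qquad
\nu_e(i,j)=\frac{Q(e\,|\,ij)}{q_e},\qquad
\gamma_e=\sum_{i<j}\nu_e(i,j)\,\gamma(t_i,t_j).
\]
Thus $\nu_e$ is the posterior law of a uniformly random seed given that it grew into $e$. We regard it as a symmetric $N\times N$ matrix with zero diagonal. The mean in~\eqref{eq:model} equals $w_e(1+\gamma_e)$. Setting all $\gamma_e=0$ gives the null model $\Prob_0$, which has no communities.

The \emph{pair operator} is the symmetric, entrywise non-negative $N^2\times N^2$ matrix
\begin{equation}
\Phi[iu,jv]=\sum_e w_e\,\nu_e(i,j)\,\nu_e(u,v),\qquad\text{and we set}\qquad \rho=\|\Phi\| .
\label{eq:phi}
\end{equation}
Equivalently, $\Phi$ acts on $N\times N$ matrices by $\Phi(X)=\sum_ew_e\nu_eX\nu_e$. It depends only on $c$ and the rule. For graphs $\rho=c+o(1)$, so $\rho$ plays the role of an effective degree. We always have $\rho\le2c$, and we assume that $\rho\to\rho_*$, which holds after passing to a subsequence.

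To interpret $\Phi$, think of $X$ as the covariance of small perturbations of the beliefs of the nodes. Then $\Phi(X)$ is their covariance after one step through the hyperedges. On a tree, the perturbations entering a hyperedge are independent, so one tracks only variances and uses only the block $\Phi[ii,jj]$. When two nodes recur together, their perturbations are correlated and the other entries matter.

Two matrices depend on the labels:
\[
S=\sum_ew_e\gamma_e\,\nu_e,\qquad \Phi_t(X)=\sum_ew_e(1+\gamma_e)\,\nu_eX\nu_e .
\]
They describe the mean and the covariance of the centered, weighted clique expansion $\sum_e(A_e-w_e)\nu_e$. The number $\rho$ controls both.

\begin{proposition}
\label{pr:spectrum}
W.h.p., $\|S\|\le|\lambda|\rho+o(1)$ and $\|\Phi_t\|\le\rho+o(1)$. If $\lambda\rho_*\ne0$, then w.h.p. $\|S\|=|\lambda|\rho+o(1)$, and there is $\alpha>0$ with the following property. If $\ell$ is a fixed positive integer multiple of $k=2\lceil\alpha\log N\rceil$, then for some $\delta>0$, w.h.p.,
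\[
x^\T S^\ell x\ge\delta N\|S\|^\ell .
\]
\end{proposition}

The proof is in Appendix~\ref{app:spectrum}. The last inequality says that a high power of $S$ points towards the labels themselves.

\subsection{Walks through distinct hyperedges}

List the observed hyperedges, with multiplicity, as $f_1,\dots,f_m$. Put $Y_a=\nu_{f_a}$ for $a\ge1$ and $Y_0=-M$, where $M=\sum_ew_e\nu_e$. Our statistic is
\begin{equation}
\Psi=\sum_{a_1,\dots,a_\ell}Y_{a_1}Y_{a_2}\cdots Y_{a_\ell},
\label{eq:psi}
\end{equation}
summed over all sequences in $\{0,\dots,m\}^\ell$ in which no non-zero index repeats. This is a centered count of walks that may revisit nodes but may not reuse an observation.

\begin{proposition}
\label{pr:moments}
We have $\E_t\Psi=S^\ell$. Fix $\beta>1$ and let $\ell=O(\log N)$ satisfy $\beta^\ell\ge N^2$. If $\|S\|\le\vartheta$ and $\|\Phi_t\|\le\vartheta^2/\beta$ for some $\vartheta\ge1$, then for large $N$
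\[
\E_t\|\Psi\|_F^2\le C\vartheta^{2\ell},\qquad
\Var_t(x^\T\Psi x)\le CN\ell^3\vartheta^{2\ell}.
\]
In the null model, if $\rho\le\vartheta^2/\beta$, then $\E_0\|\Psi\|_F^2\le C\ell^3\vartheta^{2\ell}/N$.
\end{proposition}

The proof is in Appendix~\ref{app:moments}. The algorithm has three steps.
\begin{enumerate}
\item Approximate $\Psi$ by dynamic programming over random colorings of the hyperedges.
\item Draw a standard Gaussian vector $\zeta$ and set $y=\sqrt N\,\Psi\zeta/\|\Psi\|_F$.
\item Clip each $y_i$ to an interval $[-\Lambda,\Lambda]$, obtaining $\bar y_i$, and draw independent signs $\hat\sigma_i$ with means $\bar y_i/\Lambda$.
\end{enumerate}
It takes as input the values $Q(f_a\,|\,ij)$ for the observed hyperedges and the matrix $M_{ij}=(c/N)\sum_eQ(e\,|\,ij)$. It never enumerates $\Omega$. Details are in Appendix~\ref{app:algorithm}.

\section{Phase transition}

\subsection{Detectability bounds}

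By the two propositions, each step of the walk multiplies the signal by $|\lambda|\rho$ and the noise by $\sqrt\rho$. The two balance when $\rho\lambda^2=1$. Our main result shows that this is the true threshold.

\begin{theorem}
\label{th:main}
For every sequence of growth rules, the following hold.
\begin{enumerate}
\item[(i)] If $\rho_*\lambda^2>1$, the communities are detectable in polynomial time.
\item[(ii)] If $K=2$, $n_1=n_2=1/2$ and $\rho_*\lambda^2\le1$, the communities are undetectable.
\end{enumerate}
\end{theorem}

Part (ii) cannot hold for all $K$. Already for graphs with five communities, exponential-time methods succeed below the Kesten--Stigum bound~\cite{abbesandon,bmnn}. For general $K$, we show that $\rho\lambda^2=1$ is the threshold for testing by low-degree polynomials, a standard proxy for efficient algorithms~\cite{hs,kwb}.

\begin{theorem}
\label{th:test}
Let $K$ and the growth rules be arbitrary.
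\begin{enumerate}
\item[(i)] If $\rho_*\lambda^2>1$, thresholding $\|\Psi\|_F^2$, a polynomial of degree $O(\log N)$, distinguishes the model from $\Prob_0$ with vanishing error. This can be done in polynomial time.
\item[(ii)] If $\rho_*\lambda^2<1$, there is an event $\cG$ on the labels, with $\Prob(\cG)\to1$, such that
\[
\big|\E[F(A)\one_\cG]\big|\le C\,\big(\E_0F(A)^2\big)^{1/2}
\]
for all polynomials $F$ of degree $o(N)$. Hence no such polynomial has means under the two models that differ by a diverging multiple of both standard deviations.
\end{enumerate}
\end{theorem}

Parts (i) of both theorems are proved in Appendix~\ref{app:algorithm}, and parts (ii) in Appendix~\ref{app:lower}. The remaining results of this section are proved in Appendix~\ref{app:entropy}.

\subsection{Phase transition under uniform growth}

When the rule treats all nodes alike, $\rho$ has a closed form.

\begin{proposition}
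\label{pr:symmetric}
If $\Phi$ is invariant under permutations of the nodes, then $\rho=N^{-1}\sum_ew_e\|\nu_e\|_F^2+O(N^{-1/2})$. In particular, uniform growth that chooses size $d$ with probability $s_d$ has
\begin{equation}
\rho=c\sum_d s_d\binom d2^{-1}+O(N^{-1/2}).
\label{eq:uniform}
\end{equation}
\end{proposition}

\begin{corollary}
\label{cor:hysbm}
Consider HySBM, where each set $e$ with $2\le|e|\le D$ is present independently with probability $\sum_{i<j\in e}c_{t_it_j}/(N\kappa_{|e|})$, and $\kappa_d=\binom d2\binom{N-2}{d-2}$. Let $D\le N$ be fixed or tend to infinity. The communities are detectable in polynomial time if
\begin{equation}
\lim_{N\to\infty}\;c\lambda^2\sum_{d=2}^D\binom d2^{-2}>1 .
\label{eq:hysbm}
\end{equation}
Two equal communities are undetectable otherwise.
\end{corollary}

For fixed $D$, condition~\eqref{eq:hysbm} is the bound attained in~\cite{fsz}. The cavity criterion of~\cite{rld} has, in place of $\rho$, the quantity $d_0(F-1)\exp\big(-2\E\log\binom{|f|}2\big)$, where $d_0$ is the mean degree and $F$ is the mean size of a hyperedge $f$. For a single size this agrees with~\eqref{eq:uniform}. For mixed sizes it generally does not, because it uses the typical damping along a path, whereas the variance depends on the mean square. In HySBM the cavity quantity grows like $c\log^2D$, while
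\[
\rho_*\le 4c\,(\pi^2/3-3)<1.16\,c .
\]
All the larger hyperedges together thus add less than $16\%$ to the effective degree supplied by the pairs.

\subsection{The impact of overlap on detectability}

We now compare rules with the same expected number of hyperedges of each size. Take a lossless rule and grow a hyperedge $f$ from a uniformly random pair. Let $s_d=\Prob(|f|=d)$. Let $\omega$ be the probability that $f$ shares at least two nodes with some hyperedge of an independent sample of the model.

\begin{theorem}
\label{th:overlap}
Suppose that the rule is lossless, and that every hyperedge contains its seed and has at most $D$ nodes, with $D$ fixed. Then
\[
\rho\ \ge\ c\sum_{d=2}^Ds_d\binom d2^{-1}+c\binom D2^{-2}\omega-o(1).
\]
\end{theorem}

The first term is the value~\eqref{eq:uniform}. Uniform growth is therefore the hardest rule with a given size distribution, and every rule with $\omega$ bounded away from zero has a strictly lower threshold. This proves a precise form of the prediction in~\cite{rld}.

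\subsection{Entropy and the largest gain from overlap}

For a lossless rule and $f$ as above, define the conditional \emph{collision entropy} $\cH_2$ of the seed by
\[
e^{-\cH_2}=\E\sum_{i<j}\nu_f(i,j)^2 .
\]
This is the probability that a guess drawn from the posterior is the true seed. Under uniform growth, its Shannon counterpart is the entropy $\cH(\{i,j\}\,|\,f)$ of~\cite{rld}.

\begin{theorem}
\label{th:entropy}
Every sequence of lossless rules satisfies
\begin{equation}
c\,e^{-\cH_2}-o(1)\ \le\ \rho\ \le\ c\,e^{-\cH_2/2}+o(1).
\label{eq:sandwich}
\end{equation}
\end{theorem}

By Proposition~\ref{pr:symmetric}, every permutation-invariant rule attains the lower bound. The following family moves between the two bounds at constant entropy.

\begin{proposition}
\label{pr:teams}
Fix $b\ge2$ and $r\ge1$. Suppose that every node belongs to $r$ teams of size $b$, and that two teams share at most one node. Each endpoint of a seed chooses one of its teams uniformly and independently, and the hyperedge is the union of the two teams. Then
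\[
e^{-\cH_2}=\frac1{b^2}+o(1),\qquad
\rho=\frac c{b^2}\Big(1+\frac{b-1}r\Big)+o(1).
\]
\end{proposition}

The axis-parallel lines in disjoint copies of the grid $[b]^r$ form one such system of teams. For $r=1$ the teams are households, and $\rho_*=c/b$ attains the upper bound in~\eqref{eq:sandwich}. The block $\Phi[ii,jj]$ used on trees has norm $c/b^2+o(1)$ for every $r$, so it misses the threshold by a factor as large as $b$. Table~\ref{tab} shows the case $b=3$.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Growth rule & $e^{\cH_2}$ & Critical value of $c\lambda^2$\\
\midrule
Uniform growth & $15$ & $15$\\
Four teams per node & $9$ & $6$\\
Two teams per node & $9$ & $9/2$\\
One team per node & $9$ & $3$\\
\bottomrule
\end{tabular}
\caption{\textbf{Exact thresholds for hyperedges of size six.} The communities are two and equal. All rows have the same expected number of hyperedges.}
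\label{tab}
\end{table}

Overlap thus acts in two ways. A pair that recurs is almost never the seed, so excluding it lowers the entropy. This is the mechanism of Theorem~\ref{th:overlap}. In addition, evidence about a recurring set of nodes accumulates across hyperedges. The entropy does not register this second effect, and Theorem~\ref{th:entropy} gives its largest possible size.

\section{Conclusion}

We found the detectability threshold of hypergraphs grown from a sparse block model by an arbitrary rule. It is set by an operator on pairs of nodes, is attained in polynomial time, and is information-theoretically exact for two equal communities. Overlap helps, and the collision entropy of the seed determines $\rho/c$ up to a square root.

Three questions remain open. Our algorithm is given the rule, and we do not know when learning the rule from data raises the threshold. We locate the transition but do not compute the best accuracy above it. Finally, the labels enter our model only through pairs, and it would be useful to allow seeds with higher-order affinities of their own.

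\appendix
\numberwithin{equation}{section}

\section{Basic estimates}
\label{app:basic}

Since $\sum_{u,v}\nu_e(u,v)=2$ and $w_e\nu_e(i,j)=cQ(e\,|\,ij)/N$, condition~\eqref{eq:rule} gives
\begin{equation}
\sum_{u,v}\Phi[iu,jv]\le\frac{2c}N,\qquad
0\le\Phi_t[iu,jv]\le C\,\Phi[iu,jv],\qquad
|S_{ij}|\le\frac CN,\qquad S_{ii}=0 .
\label{eq:rows}
\end{equation}
In particular, $\rho\le\|\Phi\|_F\le2c$ and $\|S\|_F\le C$.

\begin{lemma}
\label{lem:powers}
For $s\ge2$, with $C$ independent of $s$,
\[
|(S^s)_{ij}|\le\frac CN\|S\|^{s-2},\qquad
\sum_{u,v}\Phi_t^s[iu,jv]\le\frac CN\|\Phi_t\|^{s-2},\qquad
\langle I,\Phi^s(I)\rangle\ge\frac{N\rho^{s+2}}C .
\]
The middle bound also holds for the sum over $i,j$, and with $\Phi$ in place of $\Phi_t$.
\end{lemma}

\begin{proof}
The rows of $S$ have norm at most $C/\sqrt N$, which gives the first bound. Let $Z_i$ be the matrix with ones in row $i$ and zeros elsewhere. By~\eqref{eq:rows}, $\Phi_t(Z_i)$ is non-negative with row sums at most $C/N$, so $\|\Phi_t(Z_i)\|_F^2\le C/N$. The middle sum equals $\langle\Phi_t(Z_i),\Phi_t^{s-2}\Phi_t(Z_j)\rangle$, and the bound follows. The same proof applies to $\Phi$. The sum over $i,j$ follows from $\Phi_t^s[iu,jv]=\Phi_t^s[ui,vj]$.

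Rearrange the entries of $\Phi^s$ into the matrix
\[
W[ij,uv]=\Phi^s[iu,jv]=\sum_{e_1,\dots,e_s}w_{e_1}\cdots w_{e_s}\,(\nu_{e_1}\cdots\nu_{e_s})_{ij}\,(\nu_{e_1}\cdots\nu_{e_s})_{uv}.
\]
It is positive semidefinite and has trace $\langle I,\Phi^s(I)\rangle$. Its row sums give $\|W\|\le C\rho^{s-2}/N$. Hence $\rho^{2s}\le\|\Phi^s\|_F^2=\tr W^2\le\|W\|\tr W$, which is the last bound.
\end{proof}

We also use the generating function $\cE(z)=\prod_e(1+z_e)^{A_e}e^{-w_ez_e}$. The Poisson law gives
\begin{equation}
\E_t\,\cE(z)=\exp\sum_ew_e\gamma_ez_e,\qquad
\E_t\,\cE(z)\cE(z')=\exp\sum_ew_e\big[\gamma_e(z_e+z'_e)+(1+\gamma_e)z_ez'_e\big].
\label{eq:gf}
\end{equation}

\section{Spectral derivations}
\label{app:spectrum}

\subsection{Trace formulas}

\begin{lemma}
\label{lem:traces}
For all $k\ge4$, with $C$ independent of $k$,
\begin{align}
\Big|\E\tr S^k-\tr\Phi^k\sum_h\lambda_h^k\Big|&\le C^k/N,\label{eq:tr1}\\
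\frac1N\Big|\E\,x^\T S^kx-\lambda^k\langle I,\Phi^k(I)\rangle\Big|&\le C^k/N,\label{eq:tr2}\\
\E\tr\Phi_t^k&\le K\tr\Phi^k+C^k/N .\label{eq:tr3}
\end{align}
The variances of $\tr S^k$ and of $x^\T S^kx/N$ are at most $C^k/N$.
\end{lemma}

\begin{proof}
\emph{Resampling.} Given $(i,j)\in V^2$, draw $e$ from $Q(\cdot\,|\,ij)$, and then draw an ordered pair $(u,v)$ with probability $\nu_e(u,v)/2$. If the seed is lost, call the draw void. All integrands below are zero when some draw is void. The transition probabilities are
\[
P(ij\to uv)=\frac N{2c}\,\Phi[iu,jv].
\]
They form a symmetric substochastic matrix on $V^2$. The output has $u\ne v$, and its two orientations are equally likely. For $p=\{u,v\}$ write $\Gamma_p=\gamma(t_u,t_v)$. Then $S_{ij}=(c/N)\sum_{u,v}P(ij\to uv)\Gamma_{\{u,v\}}$.

Take $i_1,\dots,i_k$ independent and uniform, with indices modulo $k$. Resample each $(i_r,i_{r+1})$ independently to $(u_r,v_r)$, and put $p_r=\{u_r,v_r\}$. Denote this randomness by $\mathbf P$ and $\mathbf E$. Expanding the traces gives
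\begin{equation}
\tr S^k=c^k\,\mathbf E\prod_r\Gamma_{p_r},\qquad
\tr\Phi^k=(2c)^k\,\mathbf P(v_r=u_{r+1}\text{ for all }r).
\label{eq:repr}
\end{equation}

\emph{Generic outcomes.} Call a non-void outcome generic if non-consecutive pairs are disjoint and consecutive pairs are distinct. The columns of $P$ sum to at most one, so $(u_r,v_r)$ takes each value with probability at most $N^{-2}$. Non-consecutive pairs are independent, and therefore intersect with probability at most $4/N$. Given $i_{r+1}$, the pairs $p_r$ and $p_{r+1}$ are independent, and each takes any given value with probability at most $2/N$. They thus coincide with probability at most $2/N$. Non-void outcomes that are not generic have total probability $O(k^2/N)$, and contribute at most $C^k/N$ to~\eqref{eq:repr}.

In a generic outcome no node lies in three pairs, because $k\ge4$. The pairs form either a union of disjoint paths or one cycle, in the order $p_1,\dots,p_k$. Average over the labels. By~\eqref{eq:degree}, a product of factors $\Gamma_p$ over a non-empty forest has mean zero, as one sees by averaging the label of a leaf. Over the cycle, the mean is $\sum_h\lambda_h^k$. On the other hand, a generic outcome satisfies $v_r=u_{r+1}$ for all $r$ only if it is a cycle, and then for exactly one of its $2^k$ orientations. This proves~\eqref{eq:tr1}.

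\emph{Paths.} For~\eqref{eq:tr2}, take independent uniform $i_1,\dots,i_{k+1}$ without cyclic identification. Then
\begin{align*}
x^\T S^kx/N&=c^k\,\mathbf E\Big[x_{i_1}x_{i_{k+1}}\prod_{r=1}^k\Gamma_{p_r}\Big],\\
\langle I,\Phi^k(I)\rangle/N&=(2c)^k\,\mathbf P(u_1=i_1,\ v_r=u_{r+1}\text{ for }r<k,\ v_k=i_{k+1}).
\end{align*}
Include the sets $p_0=\{i_1\}$ and $p_{k+1}=\{i_{k+1}\}$ in the definition of generic. The exceptional probability is still $O(k^2/N)$. In a generic outcome, the label average vanishes if some node lies in exactly one set. Otherwise $p_1,\dots,p_k$ form a path from $i_1$ to $i_{k+1}$, and the average is $\lambda^k$. Counting orientations as before gives~\eqref{eq:tr2}.

\emph{The operator $\Phi_t$.} Return to the cycle. From each intermediate hyperedge draw a second, conditionally independent pair $p'_r$. Then
\[
\tr\Phi_t^k=(2c)^k\,\mathbf E\Big[\one\{v_r=u_{r+1}\text{ for all }r\}\prod_r(1+\Gamma_{p'_r})\Big].
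\]
The sequence $(p'_r)$ has the same law as $(p_r)$. When it is generic, the label average of the product is $1$ or $1+\sum_h\lambda_h^k$, and so is at most $K$. This proves~\eqref{eq:tr3}.

\emph{Variances.} A given node lies in $\bigcup_rp_r$ with probability $O(k/N)$. Changing its label therefore changes $\tr S^k$ and $x^\T S^kx/N$ by at most $C^k/N$. The Efron--Stein inequality gives the variance bounds, after enlarging $C$.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:spectrum}}

For even $k$ we have $\tr\Phi^k\le4c^2\rho^{k-2}$. With $k$ fixed, Lemma~\ref{lem:traces} yields
\[
\E\|S\|^k\le4Kc^2(|\lambda|\rho)^{k-2}+o(1),\qquad
\E\|\Phi_t\|^k\le4Kc^2\rho^{k-2}+o(1).
\]
Apply Markov's inequality, and let first $N$ and then $k$ tend to infinity. This gives both upper bounds.

Now suppose that $\theta=|\lambda|\rho$ has a positive limit. Choose $\alpha$ so small that the errors $C^k/N$ in Lemma~\ref{lem:traces} are $o(\min(\theta,1)^{2k})$ for $k=2\lceil\alpha\log N\rceil$. By Lemmas~\ref{lem:powers} and~\ref{lem:traces} and Chebyshev's inequality, w.h.p.
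\[
\|S\|^k\le\tr S^k\le C\theta^k,\qquad x^\T S^kx\ge N\theta^k/C .
\]
As $\|x\|^2\le CN$, these imply $\|S\|=\theta+o(1)$. The matrix $S^k$ is positive semidefinite and $\ell/k$ is fixed, so Jensen's inequality gives
\[
x^\T S^\ell x\ \ge\ \frac{(x^\T S^kx)^{\ell/k}}{\|x\|^{2(\ell/k-1)}}\ \ge\ \delta N\|S\|^\ell . \tag*{$\square$}
\]

\section{Moments of the walk statistic}
\label{app:moments}

This appendix proves Proposition~\ref{pr:moments}.

\subsection{Expansion over pairings}

Write $\cE(z)=e^{-\sum_ew_ez_e}\prod_{a=1}^m(1+z_{f_a})$. Each derivative falls either on the exponential or on a linear factor not yet differentiated. Hence
\[
\Psi=\sum_{e_1,\dots,e_\ell}\nu_{e_1}\cdots\nu_{e_\ell}\;\partial_{e_1}\cdots\partial_{e_\ell}\cE(0),
\]
and the entries of $\Psi$ are polynomials of degree at most $\ell$ in $A$. Differentiating~\eqref{eq:gf} gives $\E_t\Psi=S^\ell$ and
\begin{equation}
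\E_t\big[\Psi_{i_0i_\ell}\Psi_{j_0j_\ell}\big]
=\sum_\pi\sum_{\substack{i_1,\dots,i_{\ell-1}\\ j_1,\dots,j_{\ell-1}}}\;
\prod_{r\notin\ran\pi}S_{i_{r-1}i_r}
\prod_{s\notin\dom\pi}S_{j_{s-1}j_s}
\prod_{s\in\dom\pi}\Phi_t[i_{\pi(s)-1}j_{s-1},\,i_{\pi(s)}j_s].
\label{eq:pairings}
\end{equation}
Here $\pi$ ranges over injective maps from a subset of $[\ell]$ into $[\ell]$. Picture an upper row of $\ell$ positions separated by the indices $i_r$, and a lower row separated by the indices $j_s$. The map $\pi$ pairs $|\pi|$ lower positions with upper ones. We use three terms.
\begin{itemize}
\item A \emph{run} is a maximal interval of $\dom\pi$ along which $\pi$ changes by $\pm1$ at each step. By injectivity, $\pi$ is monotone on a run.
\item A \emph{gap} is a maximal interval of unpaired lower positions.
\item A \emph{break} consists of two positions $s,s+1\in\dom\pi$ with $|\pi(s)-\pi(s+1)|\ge2$.
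\end{itemize}
Let $R$, $G$ and $B$ be their numbers. A run is specified by its two ends, one image and a direction. There are thus at most $(C\ell^3)^R$ pairings with $R$ runs.

\subsection{The contribution of one pairing}

Cut each run into at most three \emph{blocks}: its first position, its last position, and the rest. Sum exactly over all indices interior to a block or its image, to a gap, or to a maximal unpaired upper interval. Only then take absolute values.

An unpaired interval of length $s$ becomes an entry of $S^s$. By~\eqref{eq:rows} and Lemma~\ref{lem:powers}, it has modulus at most $C\vartheta^s/N$. A block of length $s$, with upper end indices $i,i'$ and lower end indices $j,j'$, becomes $\Phi_t^s[ij,i'j']$ or $\Phi_t^s[i'j,ij']$, according to its direction. By the same estimates, we can write this as
\[
\frac CN\Big(\frac{\vartheta^2}\beta\Big)^s\,\widetilde P(ii'\to jj'),
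\]
where $\widetilde P$ depends on the block and is a non-negative matrix on $V^2$ with all row and column sums at most one.

The upper row is now divided into pieces, each carrying a factor $1/N$. The number of remaining upper indices exceeds the number of pieces by one. Summing over these indices therefore gives $N$ times an average over independent uniform nodes. Given them, let each block independently \emph{propose} its two lower end indices according to $\widetilde P$, with void proposals allowed. The sum over these lower indices is the probability that no proposal is void and that adjacent blocks propose the same value for their common index.

We claim that this probability is at most $N^{-B/16}$. The two blocks at a break are single positions with non-adjacent images. They depend on disjoint sets of upper indices, so their proposals are independent. By the bound on column sums, each proposed index takes any given value with probability at most $1/N$. The two blocks thus agree with probability at most $1/N$. A break uses at most four upper indices, and an upper index is used by at most four breaks. We can therefore select at least $B/16$ breaks that use disjoint sets of upper indices. Their agreement events are independent, which proves the claim.

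There are $O(R)$ blocks and unpaired intervals, and each gap carries one more factor $1/N$. Apart from a possible free sum over $j_0$ or $j_\ell$ at the end of a gap, a pairing with $R\ge1$ contributes at most
\begin{equation}
C^R\,\vartheta^{2\ell}\,\beta^{-|\pi|}\,N^{1-G-B/16}.
\label{eq:onepairing}
\end{equation}

\subsection{Summing over pairings}

\emph{The variance.} Multiply~\eqref{eq:pairings} by the bounded factor $x_{i_0}x_{i_\ell}x_{j_0}x_{j_\ell}$ and sum over the four end indices. The empty pairing gives the squared mean. For any other pairing, a gap at an end of the row has a free index, whose sum cancels its factor $1/N$. The remaining gaps and the breaks separate consecutive runs, so together they number $R-1$. Therefore
\[
\Var_t(x^\T\Psi x)\le\vartheta^{2\ell}\sum_{R\ge1}(C\ell^3)^RN^{1-(R-1)/16}\le CN\ell^3\vartheta^{2\ell}.
\]

\emph{The Frobenius norm.} Now $j_0=i_0$ and $j_\ell=i_\ell$, so there are no free lower indices. Extend $\pi$ by $\pi(0)=0$ and $\pi(\ell+1)=\ell+1$. Keep the previous blocks. Regard position $0$ as an extra block that uses the single upper index $i_0$ and proposes it for $j_0$, and treat position $\ell+1$ in the same way. Count runs and breaks for the extended map, so that $G+B=R-1$. The argument for breaks applies unchanged at the two ends. Hence~\eqref{eq:onepairing} holds for every pairing, with $|\pi|$ counting only the original positions. There are three cases.
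\begin{enumerate}
\item If $G=0$, then $|\pi|=\ell$. Since $\beta^\ell\ge N^2$, these pairings contribute at most
\[
\vartheta^{2\ell}N^{-1}\sum_{R\ge1}(C\ell^3)^RN^{-(R-1)/16}\le C\ell^3\vartheta^{2\ell}/N .
\]
\item If $G=1$ and $B=0$, then $\pi$ is the identity on an initial and a final interval. These pairings contribute at most $C\vartheta^{2\ell}\sum_{s,s'\ge0}\beta^{-s-s'}\le C\vartheta^{2\ell}$.
\item Otherwise $G\ge1$ and $R\ge3$. These contribute at most $\vartheta^{2\ell}\sum_{R\ge3}(C\ell^3)^RN^{-(R-2)/16}=o(\vartheta^{2\ell})$.
\end{enumerate}
Adding the cases bounds $\E_t\|\Psi\|_F^2$. In the null model $S=0$ and $\Phi_t=\Phi$, so only the first case remains. \hfill$\square$

\section{Algorithmic and computational details}
\label{app:algorithm}

Assume $\rho_*\lambda^2>1$. Then $\theta_*=|\lambda|\rho_*>1$. Fix $\beta\in(1,\rho_*\lambda^2)$, and let $\ell$ be a fixed multiple of the integer $k$ of Proposition~\ref{pr:spectrum}, large enough that $\beta^\ell\ge N^2$.

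\subsection{Dynamic programming}

Color $f_1,\dots,f_m$ independently and uniformly with $\ell$ colors. Let $X_z$ be the sum of $\nu_{f_a}$ over the observations of color $z$. For $\cC\subseteq[\ell]$, set $\Psi_0(\cC)=\one\{\cC=\emptyset\}\,I$ and
\[
\Psi_s(\cC)=-\Psi_{s-1}(\cC)\,M+\sum_{z\in\cC}\Psi_{s-1}(\cC\setminus\{z\})\,X_z,\qquad
\widehat\Psi=\sum_{\cC}\frac{\ell^{|\cC|}(\ell-|\cC|)!}{\ell!}\,\Psi_\ell(\cC).
\]
Since $m=O(N)$ w.h.p., this takes $2^\ell N^{O(1)}=N^{O(1)}$ arithmetic operations. The coefficient in $\widehat\Psi$ is the inverse of the probability that $|\cC|$ given observations receive distinct colors. Hence the mean of $\widehat\Psi$ over colorings is $\Psi$.

The coefficient is at most $e^\ell$. So $|\widehat\Psi_{ij}|\le e^\ell\Psi^+_{ij}$, where $\Psi^+$ is~\eqref{eq:psi} with $Y_0=+M$. The generating function gives $\E_t\Psi^+=(2M+S)^\ell$, whose entries are at most $C^\ell/N$. By Markov's inequality, w.h.p.\ $\|\widehat\Psi\|_F\le N^{O(1)}$ for every coloring. Averaging polynomially many independent colorings thus approximates $\Psi$ to within Frobenius distance one, w.h.p. This error is negligible below, because $\theta_*^\ell\ge\beta^\ell\ge N^2$.

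\subsection{Proof of Theorem~\ref{th:main}(i) and Theorem~\ref{th:test}(i)}

Take $\vartheta=\|S\|$. By Proposition~\ref{pr:spectrum} and the inequality $\rho_*<\theta_*^2/\beta$, the hypotheses of Proposition~\ref{pr:moments} hold w.h.p. Chebyshev's inequality then gives
\begin{equation}
x^\T\Psi x\ge\delta N\vartheta^\ell\qquad\text{w.h.p.}
\label{eq:signal}
\end{equation}
Fix $\varepsilon>0$, and let constants depend on it. By Markov's inequality, $\|\Psi\|_F\le C\vartheta^\ell$ with probability at least $1-\varepsilon/2-o(1)$. Together with~\eqref{eq:signal}, this implies $\|\Psi^\T x\|\ge\delta\sqrt N\,\|\Psi\|_F$.

Condition on such $\Psi$ and $x$. The vector $y=\sqrt N\,\Psi\zeta/\|\Psi\|_F$ has $\E\|y\|^2=N$, and $\langle y,x\rangle$ is a centered Gaussian with standard deviation at least $\delta N$. With probability at least $1-\varepsilon/2$ we thus have $\|y\|^2\le C_1N$ and $|\langle y,x\rangle|\ge\delta_1N$, for suitable constants $C_1,\delta_1$. Clipping at $\Lambda$ changes $\langle y,x\rangle$ by at most $\|x\|_\infty\|y\|^2/\Lambda$, which is below $\delta_1N/2$ for a large constant $\Lambda$. After drawing the signs, $|\langle\hat\sigma,x\rangle|\ge\delta_1N/(3\Lambda)$ w.h.p. Finally, $x_i=\sum_a\varphi_1(a)(\one\{t_i=a\}-n_a)$, so $\corr(\hat\sigma)$ is bounded below by a positive constant. This proves Theorem~\ref{th:main}(i).

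For testing, reject the null when $\|\Psi\|_F\ge N^{-1/4}\theta_*^\ell$. With communities, \eqref{eq:signal} gives $\|\Psi\|_F\ge\delta\vartheta^\ell\ge N^{-o(1)}\theta_*^\ell$ w.h.p. Under $\Prob_0$, apply Proposition~\ref{pr:moments} with $\vartheta=\theta_*$. By Markov's inequality, the test rejects with probability $O(\ell^3N^{-1/2})$. \hfill$\square$

\section{Lower bounds}
\label{app:lower}

Given $t$, the likelihood ratio against $\Prob_0$ is $L_t=\cE((\gamma_e)_e)$. Let $t'$ be a second labeling, with associated values $\gamma'_e$ and vectors $x'_h=(\varphi_h(t'_i))_i$. Equation~\eqref{eq:gf}, applied to the null model, gives
\begin{equation}
\E_0[L_tL_{t'}]=e^Z,\qquad
Z=\sum_ew_e\gamma_e\gamma'_e=\frac12\sum_h\lambda_h\,x_h'^\T Sx'_h ,
\label{eq:Z}
\end{equation}
where $S$ is built from $t$. By Proposition~\ref{pr:spectrum} there is an event $\cG$ on $t$, of probability $1-o(1)$, on which $|\lambda|\|S\|\le\rho_*\lambda^2+o(1)$ uniformly.

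\subsection{Proof of Theorem~\ref{th:main}(ii)}

Here $x,x'\in\{\pm1\}^N$ and $Z=\lambda x'^\T Sx'/2$. Let $L$ be the average of $L_t$ over the prior. Draw $(t,A)$ from the model and $t'$ from the posterior given $A$. Their joint density, with respect to two independent priors and $\Prob_0$, is $L_tL_{t'}/L$. Also $\Prob(L\le1/N)=\E_0[L;\,L\le1/N]\le1/N$. Hence, for $\varepsilon>0$,
\begin{equation}
\Prob\big(|\langle x,x'\rangle|\ge\varepsilon N\big)\le o(1)+2N\max_{t\in\cG}\;2^{-N}\!\!\sum_{x':\,\langle x,x'\rangle\ge\varepsilon N}\!\!e^{Z}.
\label{eq:replica}
\end{equation}

Fix $t\in\cG$. Let $\Pi$ project onto the eigenvectors of $\lambda S$ with eigenvalue above $N^{-1/4}$. Since $\|S\|_F\le C$, its rank is $O(\sqrt N)$. Since $\rho_*\lambda^2\le1$, we have $Z\le\|\Pi x'\|^2/2+o(N)$. By covering a ball in the range of $\Pi$, divide the configurations in the sum into $e^{o(N)}$ cells, on each of which $\Pi x'$ varies by at most one.

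Let $\mu\in[-1,1]^N$ be the barycenter of a cell. On the cell $\|\Pi x'\|\le\|\mu\|+1$, so $Z\le\|\mu\|^2/2+o(N)$. By subadditivity of entropy, the cell has uniform measure at most
\[
\exp\Big(-\sum_i\Big[\tfrac{1+\mu_i}2\log(1+\mu_i)+\tfrac{1-\mu_i}2\log(1-\mu_i)\Big]\Big)
\le\exp\Big(-\sum_i\Big[\frac{\mu_i^2}2+\frac{\mu_i^4}{12}\Big]\Big).
\]
Moreover $\langle x,\mu\rangle\ge\varepsilon N$ forces $\sum_i\mu_i^4\ge\varepsilon^4N$. The maximum in~\eqref{eq:replica} is therefore at most $\exp(-\varepsilon^4N/12+o(N))$, and so $\E\langle x,x'\rangle^2=o(N^2)$. For any estimator, the Cauchy--Schwarz inequality gives
\[
\E\langle\hat\sigma,x\rangle^2=\E\big\langle\hat\sigma\hat\sigma^\T,\E[xx^\T\,|\,A]\big\rangle
\le N\big(\E\langle x,x'\rangle^2\big)^{1/2}=o(N^2). \tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{th:test}(ii)}

The Taylor coefficients of $\cE$ are the Charlier polynomials, which are orthogonal under $\Prob_0$. The projection of $L_t$ onto polynomials of degree at most $\Delta$ is thus its Taylor expansion to order $\Delta$ in $(\gamma_e)_e$. By~\eqref{eq:Z}, two such projections have inner product $\sum_{s\le\Delta}Z^s/s!$. By the Cauchy--Schwarz inequality, it suffices to show that
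\begin{equation}
\E'\sum_{s\le\Delta}\frac{|Z|^s}{s!}\le C\qquad\text{uniformly in }t\in\cG,\text{ for }\Delta=o(N),
\label{eq:lowdeg}
\end{equation}
where $\E'$ and $\Prob'$ refer to $t'$ drawn from the prior.

Choose $\varepsilon\in(0,1/4)$ with $|\lambda|\|S\|\le1-4\varepsilon$ on $\cG$ for large $N$. For a small constant $\eta$, let $\Pi$ project onto the eigenvectors of $S$ with eigenvalue of modulus above $\eta$, and put $S_2=S(I-\Pi)$. The rank of $\Pi$ is at most $C/\eta^2$. We also have $\|S_2\|\le\eta$, $\|S_2\|_F\le C$ and $|\tr S_2|=|\tr S\Pi|\le C/\eta$. If $|Z|>u$, then
\[
\frac12\sum_h|x_h'^\T S_2x'_h|>\varepsilon u\qquad\text{or}\qquad\frac12\sum_h\|\Pi x'_h\|^2>(1+3\varepsilon)u .
\]

The Hanson--Wright inequality~\cite{rv} states that, for a vector $\xi$ with independent, bounded, centered coordinates of variance one,
\[
\Prob\big(|\xi^\T S_2\xi-\tr S_2|>s\big)\le2\exp\big(-c_0\min\{s^2/\|S_2\|_F^2,\ s/\|S_2\|\}\big),
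\]
where $c_0>0$ depends only on the bound on the coordinates. Applied to each $x'_h$, it shows that the first event has probability at most $Ce^{-2u}$ once $\eta$ is small. Fix such an $\eta$.

For the second event, take vectors $v_h$ in the range of $\Pi$ with $\sum_h\|v_h\|^2=1$. Each equals $Sv$ for some $\|v\|\le1/\eta$, so $\|v_h\|_\infty\le C/\sqrt N$. Thus $\sum_h\langle v_h,x'_h\rangle$ is a sum over the nodes of independent centered terms of size $O(N^{-1/2})$, with total variance one. Apply Bernstein's inequality on a sufficiently fine net of the unit sphere. The net has bounded size, because the dimension is bounded. For a small $\delta$, the second event then has probability at most $Ce^{-(1+\varepsilon)u}$ whenever $u\le\delta N$.

Altogether, $\Prob'(|Z|>u)\le Ce^{-(1+\varepsilon)u}$ for $u\le\delta N$. Hence $\E'[e^{|Z|};\,|Z|\le\delta N]\le C$ and $\Prob'(|Z|>\delta N)\le Ce^{-\delta N}$. We always have $|Z|\le CN$, so the sum in~\eqref{eq:lowdeg} is at most $e^{o(N)}$. These three bounds prove~\eqref{eq:lowdeg}.

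For the last assertion, normalize a separating polynomial so that $\E_0F=0$ and $\E F=1$. Both variances then tend to zero. So $\E[F\one_\cG]\to1$ while $\E_0F^2\to0$, a contradiction. \hfill$\square$

\section{Overlap and entropy: complementary derivations}
\label{app:entropy}

Testing $\Phi$ on the identity matrix gives
\begin{equation}
\rho\ \ge\ \frac{\langle I,\Phi(I)\rangle}N=\frac1N\sum_ew_e\|\nu_e\|_F^2=c\Big(1-\frac1N\Big)e^{-\cH_2}.
\label{eq:identity}
\end{equation}
The last equality is for lossless rules, where $\Prob(f=e)=q_e/\binom N2$.

\subsection{Proof of Proposition~\ref{pr:symmetric} and Corollary~\ref{cor:hysbm}}

By the Perron--Frobenius theorem, $\rho$ is an eigenvalue of $\Phi$ with a non-negative eigenvector. Its average over permutations is a non-zero eigenvector in the span of $I$ and $J=\one\one^\T-I$. This span is invariant under $\Phi$, and has the orthonormal basis $I/\sqrt N$, $J/\sqrt{N(N-1)}$. The entries of $\Phi$ are non-negative and sum to at most $2cN$. In this basis, the off-diagonal entries of $\Phi$ are therefore $O(N^{-1/2})$, and the second diagonal entry is $O(1/N)$. Thus $\rho=\langle I,\Phi(I)\rangle/N+O(N^{-1/2})$. Under uniform growth, $\|\nu_e\|_F^2=2/\binom{|e|}2$ and $\sum_{|e|=d}w_e=cs_d(N-1)/2$. This gives~\eqref{eq:uniform}.

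For the corollary, use the affinities $2c_{ab}$ and uniform growth with $s_d=\frac12\binom d2^{-1}$ for $d\le D$. This is allowed, since $\sum_ds_d=1-1/D$. The Poisson means $\mu_e$ in~\eqref{eq:model} are then the probabilities of HySBM, and~\eqref{eq:uniform} gives $\rho=c\sum_{d=2}^D\binom d2^{-2}+o(1)$.

It remains to pass from Poisson to Bernoulli variables. The likelihood ratio of $\mathrm{Be}(\mu)$ against $\mathrm{Pois}(\mu)$ has second moment $e^\mu(1-\mu+\mu^2)\le e^{\mu^2}$. Here $\max_e\mu_e=O(1/N)$ and $\sum_e\mu_e=O(N)$, so $\sum_e\mu_e^2=O(1)$, uniformly in $t$. Every event thus satisfies $\Prob_{\rm Be}(\cdot)\le C\,\Prob_{\rm Pois}(\cdot)^{1/2}$. Both parts of Theorem~\ref{th:main} transfer. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:overlap}}

Since $\E\gamma_e=0$, the expected number of hyperedges that contain a pair $p$ is $W_p=\sum_{e\supseteq p}w_e$. Call $p$ \emph{heavy} if $W_p>N^{-1/2}$. A union bound gives
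\[
\omega\le\Prob(f\text{ contains a heavy pair})+\binom D2N^{-1/2}.
\]
As $\sum_pW_p=O(N)$, there are $O(N^{3/2})$ heavy pairs. A uniformly random seed is thus heavy with probability $O(N^{-1/2})$. In other words, the posterior mass $\epsilon_f$ that $\nu_f$ gives to heavy pairs has $\E\epsilon_f=O(N^{-1/2})$.

Put $u_f=\binom{|f|}2^{-1}$. The law $\nu_f$ is supported on the pairs inside $f$, so
\[
\sum_{p}\nu_f(p)^2=u_f+\sum_{p\subseteq f}\big(\nu_f(p)-u_f\big)^2
\ \ge\ u_f+\binom D2^{-2}\one\{f\text{ contains a heavy pair}\}-2\epsilon_f .
\]
For the inequality, keep the term of one heavy pair when there is one. Taking expectations and applying~\eqref{eq:identity} proves the theorem. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:entropy}}

The lower bound is~\eqref{eq:identity}. For the upper bound, pass to a subsequence and assume $\rho_*>0$. Neither $\rho$ nor $\cH_2$ depends on the labels, so we may take two equal communities with $\lambda=1$. On unordered pairs define $\bar P(p,p')=\sum_eq_e\nu_e(p)\nu_e(p')$. This matrix is stochastic and positive semidefinite, so its eigenvalues lie in $[0,1]$. Its trace is $\binom N2e^{-\cH_2}$. We have
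\[
S_{ij}=\frac cN\sum_{u<v}\bar P(\{i,j\},\{u,v\})\,x_ux_v ,
\]
and the products $x_ux_v$ are orthonormal. Therefore
\[
\E\|S\|^2\le\E\|S\|_F^2=\frac{2c^2}{N^2}\tr\bar P^2\le\frac{2c^2}{N^2}\tr\bar P\le c^2e^{-\cH_2}.
\]
By Proposition~\ref{pr:spectrum}, $\|S\|=\rho+o(1)$ w.h.p., and the bound follows. \hfill$\square$

\subsection{Proof of Proposition~\ref{pr:teams}}

Call two teams $g,g'$ \emph{distant} if no team meets both. In that case they are the only teams contained in $e=g\cup g'$, and
\[
w_e=\frac{cb^2}{Nr^2},\qquad \nu_e=\frac{\one_g\one_{g'}^\T+\one_{g'}\one_g^\T}{b^2}.
\]
A uniformly random seed selects distant teams with probability $1-O(1/N)$. This gives the value of $\cH_2$.

Each node lies in a bounded number of unions of non-distant teams, and each such union has weight $O(1/N)$. We may remove their contribution to $\Phi$, and then extend the formula above to all pairs of teams. Both changes have row and column sums $O(1/N)$. Put $U=(rb)^{-1}\sum_g\one_g\one_g^\T$. Up to an operator of norm $O(1/N)$, we obtain
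\[
\Phi(X)=\frac cN\big(\langle U,X\rangle\,U+UX^\T U\big).
\]
The matrix $U$ is symmetric and stochastic, so the second term also has norm $O(1/N)$. Hence $\rho=c\|U\|_F^2/N+O(1/N)$. Each row of $U$ has the diagonal entry $1/b$ and $r(b-1)$ other non-zero entries, all equal to $1/(rb)$. This gives the stated value of $\rho$. Keeping only the diagonal of $U$ shows that the block $\Phi[ii,jj]$ has norm $c/b^2+O(1/N)$. \hfill$\square$

\end{document}
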